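# Optimal Polynomial Surrogates for Bayesian Inverse Problems at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a surrogate posterior can be, at all noise levels, when the forward model is replaced by the best polynomial of a given degree. The polynomial may depend on the noise level but not on the data. The noise is Gaussian, the prior has a positive continuous density on a cube, and the error is the data-averaged Kullback-Leibler divergence D(exact‖surrogate). We consider forward models that are proper rational embeddings, with n parameters and m observations. For m ≥ 2n+2, the optimal noise-uniform error tends, as the degree grows, to the information carried by the least informative direction of data space. For every m, it tends to zero if and only if the outputs satisfy an affine relation, for instance when one measurement is repeated. The convergence is then exponential. At fixed degree, the posterior error can stay bounded as the noise vanishes only if the forward error tends to infinity. For increasing, piecewise analytic, one-parameter models with one break, repeating the measurement lowers the optimal degree at noise level σ from a power of 1/σ to the exact order log²(1/σ).

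**AMS subject classifications:** 41A10, 41A20, 62F15, 65C60

**Key words:** Inverse problems, Bayesian inference, generalized polynomial chaos, small noise, surrogate models.

## 1 Introduction

Sampling a Bayesian posterior requires many evaluations of the forward model G. When G is expensive, it is often replaced by a polynomial computed before any data arrive. Marzouk, Najm and Rahn [11] used generalized polynomial chaos (gPC) for this purpose. Marzouk and Xiu [12] introduced a collocation version and proved that the Kullback-Leibler divergence (KLD) between the two posteriors decays at least as fast as the L² forward error. The rate was later doubled [1, 20]; see [18] for Hellinger estimates.

These estimates deteriorate as the noise level σ decreases. Lu, Morzfeld, Tu and Chorin [10] showed that the KLD of a fixed gPC truncation can diverge when the noise and the prior variance shrink together. One remedy adapts the surrogate to the data [9], at the price of the offline construction. Another modifies the noise model [7]. In that setting Schneider and Helin [17] recently minimized the data-averaged posterior KLD over the noise mean and covariance, with the surrogate held fixed. A third remedy chooses observation operators that annihilate the model error [4].

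The scheme of [12] accepts any polynomial, however, and the gPC truncation is chosen for its forward error. Which polynomial is best for the posterior, and is failure at small noise unavoidable? The Burgers example of [12] suggests a concrete form of the question. There one quantity is measured five times, and the same polynomial serves all five measurements. Could it help to use different polynomials for measurements of the same quantity?

This paper answers these questions for two classes of models. For proper rational embeddings, which include identifiable discretizations of many affine-parametric PDEs, a polynomial surrogate of fixed degree must give up one direction of data space as σ → 0 (Theorem 4.1). If m ≥ 2n+2, nothing else need be lost as the degree grows, and the limiting error is given by an explicit formula (Theorem 4.2). If some direction is uninformative, a linear least-squares construction converges exponentially, uniformly in σ (Theorem 4.3). For increasing one-parameter models that are analytic apart from one jump or kink, we find the optimal degree with and without a repeated measurement (Theorem 4.4). The estimates of [1, 12, 18, 20] cannot give the improved upper bounds, because the surrogates that attain them are far from G.

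## 2 Formulation

Let Z have a continuous positive prior density π on Γ = [−1,1]ⁿ, and let

$$d=G(Z)+\sigma\xi\in\mathbb R^m,\qquad \xi\sim N(0,I),$$

with ξ independent of Z. A map P: Γ → ℝᵐ defines the surrogate posterior

$$\pi_P^d(z)\propto \exp\big(-|d-P(z)|^2/2\sigma^2\big)\,\pi(z),\tag{2.1}$$

and $\pi^d=\pi_G^d$ is the exact posterior. We average both orderings of the KLD over the data:

$$\mathcal E(P)=\mathbb E\,D(\pi^d\|\pi_P^d),\qquad \mathcal E^*(P)=\mathbb E\,D(\pi_P^d\|\pi^d).$$

The first ordering is that of [17], and the second is that of [12]. Let $E_N(\sigma)$ and $E_N^*(\sigma)$ be the infima over polynomial maps of total degree at most N. The chain rule for the KLD gives the standard bound (cf. [3])

$$\mathcal E(P)\le \|G-P\|_{L^2_\pi}^2/2\sigma^2,\tag{2.2}$$

whose right side is minimized by gPC.

A prime denotes the Jacobian, and ‖·‖ the supremum norm on Γ. The constants c, C > 0 may depend on G, on π and on a fixed direction ν, but not on σ or N.

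A C¹ map on Γ is an *embedding* if it is injective and its Jacobian has rank n everywhere. Embeddings are bi-Lipschitz. A map is *rational* if it equals A/q, with A and q polynomial and q nonzero on Γ. It is *proper* if also deg A ≤ deg q.

Our lower bound requires only the condition

$$\text{no nonconstant polynomial map }P\text{ satisfies }P'^\top(G-P)\equiv0.\tag{2.3}$$

Proper rational maps satisfy (2.3). Indeed, the identity implies $(P'z)\cdot A=q\,(P'z)\cdot P$. If deg P = k ≥ 1, the top homogeneous part of the right side is $k\,q_{\rm top}|P_{\rm top}|^2\ne0$. Its degree is deg q + 2k, while the left side has degree at most deg q + k.

For an embedding G and a unit vector ν ∈ ℝᵐ, put

$$g_\nu=(I-\nu\nu^\top)G,\qquad J=G'^\top G',\qquad J_\nu=g_\nu'^\top g_\nu',\qquad s_\nu(z)=\operatorname{dist}(\nu,\operatorname{range}G'(z)).$$

We call ν *regular* if $g_\nu$ is an embedding. Since $J_\nu=J-G'^\top\nu\nu^\top G'$, the eigenvalues of $J^{-1}J_\nu$ are $1,\dots,1,s_\nu^2$. Hence $-\log s_\nu=\frac12\log(\det J/\det J_\nu)$ measures the information lost by discarding the observation ν·d. Define

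$$\Lambda=\min_{|\nu|=1}\mathbb E\,[-\log s_\nu(Z)],\qquad \Lambda^*=\min_{|\nu|=1}\mathbb E\,[s_\nu(Z)^{-2}-1].\tag{2.4}$$

The minima exist in [0,∞] by Fatou's lemma. Both are infinite if m = n. Each vanishes exactly when ν·G is constant for some ν, that is, when G(Γ) lies in an affine hyperplane.

## 3 Algorithm

This section constructs surrogates whose posteriors are correctly located although their forward error is large.

### 3.1 The defect

The *defect* of P is

$$F_P=P'^\top(G-P).$$

It vanishes when each z is a critical point of the surrogate likelihood for the noiseless datum G(z). This orthogonality condition is familiar in computer model calibration [15].

We also use pairs (p,R), with R scalar, and the densities

$$\pi^d_{p,R}(z)\propto\exp\big((d\cdot p(z)-R(z))/\sigma^2\big)\,\pi(z).$$

Formula (2.1) is the case R = |p|²/2. A free term of this kind also appears in mismatched decoding [13]. The defect of a pair is $p'^\top G-\nabla R$, which is linear in (p,R).

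### 3.2 A spare direction

A pair can be realized within (2.1) by giving up one direction. Suppose ν·p ≡ 0, and put

$$W=R-\tfrac12|p|^2,\qquad P_T=p+(T+W/T)\,\nu,\qquad T>0.$$

Up to a term independent of z,

$$-\tfrac12|d-P_T|^2=d\cdot p-R+\frac{(d\cdot\nu)W}{T}-\frac{W^2}{2T^2}.\tag{3.1}$$

Differentiating $P_T$ gives

$$P_T'=p'+\frac{\nu\nabla W^\top}{T},\qquad F_{P_T}=p'^\top G-\nabla R+\Big(\frac{\nu\cdot G}{T}-\frac W{T^2}\Big)\nabla W.\tag{3.2}$$

All terms containing T vanish as T → ∞.

### 3.3 Least-squares construction

Given ν, σ and N, minimize

$$\|p'-g_\nu'\|_{L^2_\pi}^2+\sigma^{-2}\|p'^\top G-\nabla R\|_{L^2_\pi}^2\tag{3.3}$$

over polynomial pairs with ν·p ≡ 0, deg p ≤ N/2 and deg R ≤ N. This is a linear least-squares problem, and a form of score matching [6].

Then return $P_T$, which has degree at most N. Take T so large that the terms containing it in (3.2) are bounded by $e^{-N}$ and $\sigma e^{-N}$, respectively. No data are used.

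## 4 Convergence study

### 4.1 Local estimates

In Sections 4.1 and 4.2, G is an embedding. Write $d=G(z_0)+\sigma\xi$, $\rho=1+|\xi|$ and $z=z_0+\sigma u$. The variable u ranges over the convex set $U=(\Gamma-z_0)/\sigma$. Under $\pi_P^d$ its density is proportional to $e^{\phi_P(u)}\pi(z_0+\sigma u)$. Integrating the gradient of the log-likelihood along $z_t=z_0+t\sigma u$ gives

$$\phi_P(u)=\int_0^1u\cdot\Big[P'(z_t)^\top\Big(\xi-\frac{G(z_t)-G(z_0)}\sigma\Big)+\frac{F_P(z_t)}\sigma\Big]dt.\tag{4.1}$$

Let S denote the sum of the KLD in its two orderings.

**Lemma 4.1.** *Let g be G, or $g_\nu$ with ν regular. There are η₀, C > 0 such that, for all σ, z₀ and ξ, the condition*

$$\eta:=\|P'-g'\|+\|F_P\|/\sigma\le\eta_0$$

*implies $S(\pi_g^d,\pi_P^d)\le C\eta^2\rho^4$ and $S(\pi^d,\pi_P^d)\le C\rho^4$.*

*Proof.* Since $F_g=0$, (4.1) gives $|\phi_P-\phi_g|\le C\eta|u|(\rho+|u|)$. Also $\phi_g=\xi\cdot v-|v|^2/2$, where $v=(g(z)-g(z_0))/\sigma$ and $|v|\asymp|u|$. For small η₀, therefore, each of $\phi_G,\phi_g,\phi_P$ satisfies

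$$-b|u|(\rho+|u|)\le\phi(u)\le-a|u|^2+b\rho|u|\tag{4.2}$$

with fixed a, b > 0. So do their convex combinations.

Consider the density defined by any such φ. We have φ ≥ −2bρ on the unit ball B₁, and φ ≤ −a|u|²/2 for |u| ≥ 2bρ/a. By convexity, $|U\cap B_t|\le t^n|U\cap B_1|$ for t ≥ 1. Hence, for t ≥ Cρ,

$$\Pr(t\le|u|\le2t)\le Ct^ne^{2b\rho-at^2/2}\le Ct^ne^{-at^2/4}.$$

Dyadic summation bounds the fourth moment of |u| by Cρ⁴.

For two exponents φ₀ and φ₁ we have $S=\int_0^1\operatorname{Var}_t(\phi_1-\phi_0)\,dt$, where the variance uses the exponent $(1-t)\phi_0+t\phi_1$. Both estimates follow. □

The next lemma is in the spirit of the misspecified Bernstein-von Mises theorem [8].

**Lemma 4.2.** *Let $\sigma_k\to0$, and let $P_k$ and Q be polynomial maps of bounded degree. Suppose that $P_k'\to Q'$ and $F_{P_k}/\sigma_k\to f$ uniformly. Then $Q'^\top G$ is the gradient of a polynomial, and $H=Q'^\top G'$ is symmetric.*

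*Fix ξ and an interior point z₀. With all functions evaluated at z₀, put*

$$\mu=N(J^{-1}G'^\top\xi,\,J^{-1}),\qquad\tilde\mu=N(H^{-1}(Q'^\top\xi+f),\,H^{-1}).$$

*Then*

$$\liminf D(\pi^d\|\pi_{P_k}^d)\ge D(\mu\|\tilde\mu),\qquad\liminf D(\pi_{P_k}^d\|\pi^d)\ge D(\tilde\mu\|\mu),$$

*where the right sides are +∞ unless H ≻ 0. If the $P_k$ satisfy the condition of Lemma 4.1, then H ≻ 0 and both divergences converge to the right sides.*

*Proof.* The field $Q'^\top G$ is the limit of $\nabla|P_k|^2/2$, so it is a polynomial gradient. Symmetry of its derivative gives symmetry of H.

Let $\mu_k$ and $\tilde\mu_k$ be the exact and surrogate densities of u. By (4.2), $\mu_k\to\mu$ pointwise and in L¹. By (4.1),

$$\phi_{P_k}(u)\to(Q'^\top\xi+f)\cdot u-\tfrac12u^\top Hu$$

locally uniformly. Pass to a subsequence that realizes the relevant lower limit and along which the normalizing factors converge. Then $\tilde\mu_k\to\theta\tilde\mu$ locally uniformly. Fatou's lemma gives θ ≤ 1, and shows that the limit is zero unless H ≻ 0.

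Apply Fatou's lemma to $\mu_k\log(\mu_k/\tilde\mu_k)-\mu_k+\tilde\mu_k\ge0$. The first lower limit is infinite if $\tilde\mu_k\to0$. Otherwise it is at least

$$D(\mu\|\tilde\mu)+\theta-1-\log\theta\ge D(\mu\|\tilde\mu).$$

If $D(\tilde\mu_k\|\mu_k)$ is bounded, the entropy inequality

$$D(\tilde\mu_k\|\mu_k)\ge\tilde\mu_k(X)\log\big(1/\mu_k(X)\big)-\log2,\tag{4.3}$$

valid for every set X, shows that $\tilde\mu_k$ is tight. Thus H ≻ 0 and θ = 1, and Fatou's lemma applies as before. The last assertion follows from (4.2) and dominated convergence. □

We now evaluate these limits when $\nu^\top Q'=0$ and H ≻ 0. Let δ be the difference of the two means, and put Φ(X) = tr X − n − log det X. This is nonnegative when X is a product of two positive definite matrices. We have

$$2D(\mu\|\tilde\mu)=\Phi(HJ^{-1})+\delta^\top H\delta,\qquad2D(\tilde\mu\|\mu)=\Phi(JH^{-1})+\delta^\top J\delta.$$

Since $H=Q'^\top g_\nu'$, the matrix $J_\nu$ is invertible. Projecting onto the range of $g_\nu'$ gives $Q'^\top Q'\succeq HJ_\nu^{-1}H$, which is Godambe's inequality [5]. Therefore

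$$\mathbb E_\xi\,\delta\delta^\top\succeq H^{-1}Q'^\top Q'H^{-1}-J^{-1}\succeq J_\nu^{-1}-J^{-1}.$$

It follows that

$$\mathbb E_\xi D(\mu\|\tilde\mu)\ge\tfrac12\Phi(HJ_\nu^{-1})-\log s_\nu\ge-\log s_\nu,\qquad\mathbb E_\xi D(\tilde\mu\|\mu)\ge\tfrac12(s_\nu^{-2}-1).\tag{4.4}$$

When Q′ is replaced by $g_\nu'$ and f = 0, the two expectations equal

$$-\log s_\nu\qquad\text{and}\qquad s_\nu^{-2}-1+\log s_\nu.\tag{4.5}$$

**Lemma 4.3.** *Let $\sigma_k\to0$ and $\deg P_k\le N$. If $\mathcal E(P_k)$ or $\mathcal E^*(P_k)$ is bounded, so is $M_k=\|P_k'\|+\|F_{P_k}\|/\sigma_k$.*

*Proof.* Suppose $M_k\to\infty$ along a subsequence. The functions $(P_k',F_{P_k}/\sigma_k)/M_k$ lie in a fixed finite-dimensional space, so we may assume that they converge uniformly to (B,f) ≠ 0. By (4.1), $\phi_{P_k}/M_k$ converges locally uniformly to a polynomial ψ(u) with linear part $(B^\top\xi+f)\cdot u$. This polynomial is nonconstant for a nonempty open set of (z₀,ξ). Fix such a point.

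The ratio $r_k=\tilde\mu_k/\mu_k$ satisfies $\log r_k=M_k(\psi+o(1))+\text{const}_k$ on compact sets. The law of ψ under μ has no atoms. Hence $\mu_k(|\log r_k|\le K)\to0$ for each K. Splitting the integral according to the size of $r_k$ gives

$$\int\sqrt{\mu_k\tilde\mu_k}\le2e^{-K/2}+e^{K/2}\mu_k(|\log r_k|\le K).$$

The left side therefore tends to zero. Either KLD is at least $-2\log\int\sqrt{\mu_k\tilde\mu_k}$. By Fatou's lemma in (z₀,ξ), both averaged errors diverge, a contradiction. □

### 4.2 The optimal error

**Theorem 4.1.** *Let G be an embedding satisfying (2.3). For every fixed N,*

$$\liminf_{\sigma\to0}E_N(\sigma)\ge\Lambda,\qquad\liminf_{\sigma\to0}E_N^*(\sigma)\ge\tfrac12\Lambda^*.$$

*Moreover, if $\sigma_k\to0$, $\deg P_k\le N$, and either error of $P_k$ is bounded, then $\min_\Gamma|P_k-G|\to\infty$.*

*Proof.* Take a sequence with bounded error, and write $P_k=c_k+Q_k$ with $Q_k(0)=0$. By Lemma 4.3, every subsequence has a further subsequence along which $Q_k\to Q$ and $F_{P_k}/\sigma_k\to f$. By Lemma 4.2 and Fatou's lemma, H ≻ 0 almost everywhere. In particular Q is nonconstant. Furthermore,

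$$F_{P_k}=Q_k'^\top(G-Q_k)-Q_k'^\top c_k\to0.\tag{4.6}$$

If $c_k$ had a finite limit point $c_\infty$, then $c_\infty+Q$ would violate (2.3). Thus $|c_k|\to\infty$, which proves the last assertion.

We may assume $c_k/|c_k|\to\nu$. Dividing (4.6) by $|c_k|$ gives $\nu^\top Q'=0$. Lemma 4.2, (4.4) and Fatou's lemma now give both lower bounds. □

To attain this bound we need pairs whose defect is exactly zero.

**Lemma 4.4.** *Let G be rational and ν regular. For all large M there is a polynomial pair of degree at most M such that*

$$\nu\cdot p\equiv0,\qquad p'^\top G=\nabla R,\qquad\|p'-g_\nu'\|\le Ce^{-cM}.$$

*Proof.* Write $g=g_\nu=A/q$ and $g'=V/q^2$, with V polynomial. Put

$$\Delta=\det(V^\top V),\qquad Y=V\operatorname{adj}(V^\top V).$$

Then Δ > 0 on Γ and $V^\top Y=\Delta I$. For a scalar polynomial a and a polynomial b with values in $\nu^\perp$, define

$$p=q^2Y(2a\nabla\Delta+\Delta\nabla a)+q(\Delta I-YV^\top)b,\qquad R=p\cdot g-\Delta^2a.\tag{4.7}$$

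The map p is a polynomial divisible by q, so R is a polynomial. We have ν·p = 0 and $g'^\top p=\nabla(\Delta^2a)$. Hence $\nabla R=p'^\top g=p'^\top G$.

Substituting $a_*=|g|^2/(2\Delta^2)$ and $b_*=g/(q\Delta)$ into (4.7) gives

$$p=YV^\top g/\Delta+(g-YV^\top g/\Delta)=g.$$

Both $a_*$ and $b_*$ are analytic near Γ, so polynomials approximate them exponentially fast in C². Since (4.7) raises degrees by a fixed amount, the lemma follows. □

**Theorem 4.2.** *Let G be a proper rational embedding with m ≥ 2n+2. Then*

$$\lim_{N\to\infty}\ \sup_{\sigma>0}E_N(\sigma)=\Lambda\le\frac12\log\frac{m-2}{m-n-2},\tag{4.8}$$

$$\frac12\Lambda^*\le\lim_{N\to\infty}\ \sup_{\sigma>0}E_N^*(\sigma)\le\Lambda^*\le\frac n{m-n-2}.$$

*For smaller m, the equality in (4.8) still holds if Λ is attained at a regular direction.*

*Proof.* The limits exist by monotonicity in N, and Theorem 4.1 gives the lower bounds.

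Let ν be regular. Take a pair from Lemma 4.4 with M large, and use $P_T$ with T = σ⁻². By (3.2), $P_T'\to p'$ and $F_{P_T}/\sigma\to0$ as σ → 0. Lemma 4.2 gives the limits of the two divergences, and Lemma 4.1 allows us to average them. As M → ∞, the averaged limits approach the prior means of (4.5).

For σ ≥ σ₀ > 0, use instead polynomials converging to G in C¹. By Lemma 4.1, their errors tend to zero uniformly in this range. Consequently

$$\lim_N\sup_\sigma E_N\le\mathbb E[-\log s_\nu],\qquad\lim_N\sup_\sigma E_N^*\le\mathbb E[s_\nu^{-2}-1]\tag{4.9}$$

for every regular ν. This proves the last assertion.

Now let m ≥ 2n+2. For ν uniform on the sphere, $s_\nu(z)^2$ has the Beta((m−n)/2, n/2) law. The mean of its reciprocal is (m−2)/(m−n−2). With Jensen's inequality, this gives the explicit bounds on Λ and Λ*.

It remains to approach the minima (2.4) through regular directions. A direction that is not regular is parallel to a secant or a tangent of G(Γ). As in Whitney's embedding argument, these directions are covered by smooth images of sets of dimension at most 2n < m−1. They form a null set.

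Let ν be a minimizer, let ζ be uniform in the unit ball, and put $\nu_t=(\nu+t\zeta)/|\nu+t\zeta|$ for 0 < t < 1. This direction is almost surely regular. Fix z, and let y and ζ′ be the projections of ν and ζ onto the normal space at z. That space has dimension m−n ≥ 3, and ζ′ has a bounded density there. Hence

$$\mathbb E_\zeta|y+t\zeta'|^{-2}\le C\min(|y|^{-2},t^{-2}).$$

Thus $\mathbb E_\zeta s_{\nu_t}^{-2}\le Cs_\nu^{-2}$, and Jensen's inequality gives $\mathbb E_\zeta[-\log s_{\nu_t}]\le C-\log s_\nu$. Average (4.9) over $\nu_t$ and let t → 0. Dominated convergence in z completes the proof. □

**Theorem 4.3.** *Let G be a rational embedding with ν·G constant for a unit vector ν. There are N₀, c, C > 0 such that the surrogate of Section 3.3 satisfies*

$$\mathcal E(P_T)+\mathcal E^*(P_T)\le Ce^{-cN}\qquad\text{for all }N\ge N_0\text{ and all }\sigma>0.$$

*Proof.* Here ν is regular and $\pi_{g_\nu}^d=\pi^d$. By Lemma 4.4, the minimum of (3.3) is at most $Ce^{-cN}$ for every σ.

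After multiplication by q², both residuals in (3.3) are polynomials of degree at most N+C. For such polynomials, Nikolskii's inequality [19] reads $\|h\|\le CN^n\|h\|_{L^2_\pi}$. With (3.2), it gives $\eta\le Ce^{-cN}$ for a smaller c. Now apply Lemma 4.1 and average. □

Theorems 4.1 and 4.3 together give the following characterization.

**Corollary 4.1.** *For a proper rational embedding, $\sup_\sigma E_N(\sigma)\to0$ if and only if G(Γ) lies in an affine hyperplane. The same holds for $E_N^*$.*

Rationality cannot be dropped from Theorem 4.3. Suppose that G(Γ) spans an affine space of dimension n, and that $E_N(\sigma)$ stays bounded as σ → 0 for some N. Lemmas 4.2 and 4.3 give polynomials with $Q'^\top G=\nabla R$ and $Q'^\top G'\succ0$ almost everywhere. Solving this linear system shows that G is a quotient of polynomials.

### 4.3 Nonsmooth forward models

A spare direction also helps when the degree must grow. Let n = 1, and let g equal $g_-$ on [−1,0] and $g_+$ on (0,1]. Assume that:

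- $g_-$ and $g_+$ are distinct real analytic functions on [−1,1];
- each has a positive derivative on the closure of its own half;
- $g_+(0)\ge g_-(0)$.

Let r ≥ 0 be the order of vanishing of $g_+-g_-$ at 0. Thus r = 0 is a jump and r = 1 is a kink.

We measure g repeatedly, with $G=m^{-1/2}(g,\dots,g)$. A rotation turns G into (g,0,…,0), so the exact inference problem is the same for all m. Let $N_m(\sigma,\varepsilon)$ be the least N with $E_N(\sigma)\le\varepsilon$, and put L = log(1/σ).

Below, σ is small and d = g(Z)+σξ is scalar. We write $\mathcal E(p,R)=\mathbb E D(\pi^d\|\pi^d_{p,R})$ and

$$\gamma(d)=\int e^{-(g-d)^2/2\sigma^2}\pi\,dz.$$

The density of d is a constant multiple of γ/σ. It is bounded above everywhere, and bounded below on the range of g.

**Lemma 4.5.** *If CL ≤ M ≤ L³, some polynomial pair of degree at most M+1 satisfies $\mathcal E(p,R)\le CL^2/M$.*

*Proof.* Put k = ⌈3L⌉ and δ = 24k/M. With g′ the piecewise derivative, define

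$$\lambda(z)=\Big(\frac{z^2}{z^2+\delta^2}\Big)^k,\qquad p_*(z)=\int_0^z\lambda g',\qquad R_*(z)=\int_0^z\lambda gg'.$$

Both integrands are $C^k$, because λ vanishes to order 2k at 0. Since |λ| ≤ 1 for |Im z| ≤ δ/2, Cauchy's estimate bounds their kth derivatives by $Ck!(2/\delta)^k$.

By Jackson's theorem [2], a $C^k$ function h can be approximated in degree M ≥ 2k within $(4/M)^k\|h^{(k)}\|$. Here this error is at most $C3^{-k}\le C\sigma^3$. Replacing $(p_*,R_*)$ by the resulting polynomials changes the log-likelihood by at most Cσ(1+|d|), and hence changes 𝓔 by O(σ). It suffices to bound $\mathcal E(p_*,R_*)$.

Let w be the point where g−d changes sign, or the endpoint where |g−d| is least if there is no sign change. The surrogate density is $e^{-\beta/\sigma^2}\pi/\gamma_*$, where

$$0\le\beta(z)=\int_w^z\lambda g'(g-d)\le\tfrac12(g(z)-d)^2.$$

The divergence is therefore at most $\log(\gamma_*/\gamma)$. Since $\gamma_*\le1$ and $\gamma\ge c\sigma e^{-\xi^2}$, it is always at most L+C+ξ².

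If d is outside the range of g, or if $|w|\le\sigma^{1/3}$, then Z lies within $\sigma^{1/3}+C\sigma|\xi|$ of {0,±1}. These data contribute $O(\sigma^{1/3}L)$.

For the remaining data, d = g(w) and γ ≥ cσ, and w has a bounded density. Put $\lambda_w=\lambda(w/2)$. For |z−w| ≤ |w|/2 we have $\beta\ge\lambda_w(g-d)^2/2$. Elsewhere $\beta\ge c\lambda_ww^2$, by monotonicity on each side of w. Using $e^{-x}\le1/x$ on the latter region, we obtain

$$\gamma_*\le\gamma+C\sigma(\lambda_w^{-1/2}-1)+C\sigma^{4/3}/\lambda_w.$$

Hence $\log(\gamma_*/\gamma)\le C\log(1/\lambda_w)+C\sigma^{1/3}$. Finally, $\int_{\mathbb R}\log(1/\lambda)\le Ck\delta\le CL^2/M$. □

Let Ω be the set of points (x,y) with x and y in the same half of Γ and |x−y| ≤ σ. Write [h] = h(x)−h(y) and $\bar h=(h(x)+h(y))/2$.

**Lemma 4.6.** *If $\mathcal E=\mathcal E(p,R)\le1$, then $\ell=\log(\pi^d/\pi^d_{p,R})$ satisfies $\mathbb E|\ell(Z)|\le C\sqrt{\mathcal E}$, and*

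$$\iint_\Omega\Big(\big|[p-g]\big|+\sigma^{-1}\big|[R]-\bar g[p]\big|\Big)dx\,dy\le C\sigma^2\sqrt{\mathcal E}.\tag{4.10}$$

*Proof.* The posterior mean of the negative part of ℓ is at most the total variation distance. Pinsker's inequality gives the first claim.

Draw x and y independently from $\pi^d$. The joint density of (x,y,d) is at least cσ⁻² when (x,y) ∈ Ω and $|d-\bar g|\le\sigma$. Moreover,

$$\sigma^2[\ell]=(d-\bar g)[g-p]+[R]-\bar g[p].$$

Integrate the absolute value over that set, using $\int_{-1}^1|at+b|\,dt\ge(|a|+|b|)/2$. Comparison with $\mathbb E|[\ell]|\le2\mathbb E|\ell(Z)|$ gives (4.10). □

**Lemma 4.7.** *If L ≤ N ≤ L³, every polynomial pair of degree at most 2N satisfies $\mathcal E(p,R)\ge\min(1,cL^2/N)$.*

*Proof.* Assume 𝓔 ≤ 1. We show that p is nearly constant on an interval of length cL/N, and that the surrogate posterior is much too wide there.

By (4.10), $\iint_\Omega(|[p]|+|[R]|)\le C\sigma^2$. By Markov's inequality, |p′| ≥ ‖p′‖/2 on an interval of length c/N² within one half of Γ, and likewise for R′. Thus ‖p′‖, ‖R′‖ ≤ CN².

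The defect F = p′g−R′ is then CN⁴-Lipschitz on each half, and on Ω

$$[R]-\bar g[p]=-(x-y)F(x)+O(N^4\sigma^2).$$

By (4.10), $\int|F|\le CN^4\sigma$. The Lipschitz bound now gives $\|F\|\le\sigma^{1/3}$.

Put δ = c₁L/N with c₁ small, and let $F_\pm=p'g_\pm-R'$. Bernstein's growth lemma [16] bounds a polynomial h of degree at most 2N by $\|h\|e^{CN|\zeta|}$ at complex points ζ near 0. Hence $|F_\pm|\le CN^2\sigma^{-Cc_1}$ on the disc |ζ| ≤ δ.

Each $F_\pm$ is bounded by $\sigma^{1/3}$ on one radius of this disc. In the disc slit along that radius, the harmonic measure of the slit is at least an absolute constant ω > 0 for |ζ| ≤ δ/2. The two-constants theorem [16] gives, for small c₁,

$$|F_\pm(\zeta)|\le CN^2\sigma^{\omega/3-Cc_1}\le CN^2\sigma^{\omega/4},\qquad|\zeta|\le\delta/2.$$

On I = [δ/4, δ/2] we have $|g_+-g_-|\ge cN^{-r}$. Since $F_+-F_-=p'(g_+-g_-)$, it follows that $|p'|\le\sigma^{2\tau}$ on I, with τ = ω/10.

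Divide g(I), apart from a negligible remainder, into intervals Y of length $\sigma^{1-\tau}$. Fix one, let $X=g^{-1}(Y)$, and choose d₀ ∈ Y. For d ∈ Y and x, y ∈ X we have |(d−d₀)[p]| ≤ Cσ². Therefore

$$\pi^d_{p,R}(\cdot\mid X)\le C\pi^{d_0}_{p,R}(\cdot\mid X).$$

The set $X_d=\{z\in X:|g(z)-d|\le\sigma\}$ has $\pi^d(X_d)\ge c$. By Fubini's theorem, however, $\int_Y\pi^d_{p,R}(X_d)\,\mathrm dd\le C\sigma$. So $\pi^d_{p,R}(X_d)\le C\sigma^\tau$ on at least half of Y.

For these d, the entropy inequality (4.3) shows that the divergence is at least cL. Summing over the intervals Y gives 𝓔 ≥ cδL. □

**Theorem 4.4.** *Under the assumptions of this subsection, there are c, C, ε₀ > 0 such that, for each fixed ε ∈ (0,ε₀] and all sufficiently small σ,*

$$\frac c\varepsilon\log^2\frac1\sigma\le N_m(\sigma,\varepsilon)\le\frac C\varepsilon\log^2\frac1\sigma\qquad(m\ge2).$$

*In contrast, $N_1(\sigma,\varepsilon)=\sigma^{-2/(2r+1)+o(1)}$, and gPC attains this exponent.*

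*Proof.* Let m ≥ 2 and G = (g,0,…,0). The upper bound follows from Lemma 4.5 and (3.1), with ν = e₂ and T → ∞.

For the lower bound, let deg P ≤ N and condition on d₂,…,dₘ, which are independent of (Z,d₁). The surrogate becomes the pair

$$\Big(P_1,\ \tfrac12|P|^2-\sum_{i\ge2}d_iP_i\Big).$$

Some such pair has error at most 𝓔(P). Apply Lemma 4.7 with N = ⌊cL²/(2ε)⌋.

Now let m = 1. On a fixed interval [−a,a] ⊂ Γ, the best L² error of g in degree N has exact order $N^{-r-1/2}$. This is classical for the truncated power $z_+^r$ [19], and g differs from a nonzero multiple of it by a function in $H^{r+1}$. Thus (2.2) gives the upper bound.

Conversely, suppose deg P ≤ N ≤ σ⁻³ and 𝓔(P) ≤ 2ε₀. With R = P²/2 we have $[R]-\bar g[P]=(\bar P-\bar g)[P]$. If max P < g(1/2), the integrand of (4.10) is at least |[g]| on Ω ∩ [3/4,1]². This is impossible for small ε₀. Similarly, min P ≤ g(−1/2). The range of P therefore contains [g(−1/2), g(1/2)].

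On any interval of length σ within one half of Γ, (4.10) bounds the L¹ distance of P from its mean by Cσ. The inequalities of Nikolskii and Markov give ‖P′‖ ≤ CN⁴/σ. Hence $\int e^{-(P-d)^2/2\sigma^2}\pi\,dz\ge\sigma^C$ for every d in the range of P.

Since γ ≤ 1, on the event |Z| ≤ 1/4, |ξ| ≤ 1 we obtain

$$\ell(Z)\ge\frac{(g(Z)-P(Z))^2}{4\sigma^2}-CL.$$

Lemma 4.6 now gives

$$cN^{-2r-1}\le\|g-P\|^2_{L^2(-1/4,1/4)}\le C\sigma^2L,$$

which is the required lower bound. □

The order log²(1/σ) is also that of Newman's rational approximation of |z| to accuracy σ [14]. The connection is that a pair with zero defect represents g as the quotient R′/p′.

## 5 Examples

The following examples are analytical consequences of the theorems.

### 5.1 Discretized diffusion equation

A Galerkin discretization with an affine-parametric coefficient has the form

$$G(z)=\mathcal O\Big(K_0+\sum_{j=1}^nz_jK_j\Big)^{-1}f.$$

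Suppose the system matrix is invertible on Γ, and some linear combination of K₁,…,Kₙ is invertible. By Cramer's rule, G is proper rational. Suppose also that the observation matrix 𝒪 makes G an embedding.

With m = n sensors, every polynomial surrogate of fixed degree has unbounded error as σ → 0. With m ≥ 2n+2 sensors, the limiting error is Λ. For example, n = 6 and m = 100 give Λ < 0.034. If any sensor is read twice, Theorem 4.3 gives exponential convergence uniformly in σ.

### 5.2 A reciprocal measured twice

Let g(z) = 1/(2+z). The pair p = −(2+z)²/2, R = −z has zero defect. For d > 0,

$$\pi^d_{p,R}(z)\propto\exp\big(-d\,(2+z-1/d)^2/2\sigma^2\big)\,\pi(z).$$

This likelihood is centered exactly at the solution of g(z) = d. With two measurements it is a limit of quartic surrogates of the form (2.1). With one measurement, (2.3) shows that no nonconstant polynomial has zero defect.

### 5.3 A circular arc

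Let G = (cos θ, sin θ), where tan(θ/2) = (√2−1)z. This is a proper rational embedding onto a quarter circle. Choose the prior that makes θ uniform.

For ν = (cos α, sin α) we have $s_\nu=|\cos(\theta-\alpha)|$. The minimum defining Λ occurs at α = 0, which is regular. By Theorem 4.2,

$$\lim_{N\to\infty}\sup_{\sigma>0}E_N(\sigma)=-\frac4\pi\int_0^{\pi/4}\log\cos\theta\,d\theta=\log2-\frac{2\mathbf C}\pi\approx0.110,$$

where **C** is Catalan's constant. At each fixed σ, by contrast, $E_N(\sigma)$ tends to zero exponentially.

## 6 Conclusions

At small noise, the best polynomial for inference can be very different from the best approximation of the forward model. For proper rational embeddings with m ≥ 2n+2, the noise-uniform cost of a polynomial surrogate tends exactly to the information in one direction of data space. A repeated measurement supplies such a direction at no loss. For the one-parameter nonsmooth models of Section 4.3, it reduces the necessary degree from a power of 1/σ to order log²(1/σ).

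These results concern polynomial degree, not computing time, and the constants in Lemma 4.4 may be large. Theorem 4.4 is proved only for the ordering 𝓔. The exact limit for 𝓔*, which Theorem 4.2 determines within a factor of two, remains open. So does the general limit for n < m < 2n+2.
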